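# Exploitability and higher-order beliefs in random extensive games with limited foresight

Claude

*Autonomous unpublished manuscript*

## Abstract

We study players who look $k$ moves ahead and evaluate their horizon by averaging over all continuations. The games are two-player zero-sum games of length $n$ on a regular tree. Payoffs are sums of independent increments with a common positive, bounded, continuous density and an exponential moment.

For large $k$ and $n\ge Ck\log k$, we show that with high probability the most any opponent can gain from such a player, beyond the value of the game, is of order $n/k^2$. Backwards induction, which uses no opponent model, already gains this order.

We then let the first mover see $\bar k$ moves ahead and hold arbitrary, possibly game-dependent, nested beliefs that place every foresight between $k$ and $\bar k$. With probability tending to one as $k$ grows, all such beliefs select the backwards induction move if $\bar k\le k+ck/\log k$, whereas every first move is selected by some beliefs if $\bar k\ge(2+\varepsilon)k$.

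## 1 Introduction

A player in a long game searches a few moves ahead, moves, and searches again. An opponent who knows this can steer the play towards positions that the search will misjudge. She can also reason about what the player believes of her own search, and so on.

Turrini [15], building on Grossi and Turrini [8], gave this reasoning a game-theoretic form. His players have limited sight, evaluate its frontier by Monte-Carlo averages, and hold nested beliefs about each other's sights. His aims were an equilibrium analysis of search methods and a foundation for opponent modelling.

**The problem.** The results of [15] concern the existence and computation of solutions. They leave open how the resulting players perform. How far from equilibrium is depth-limited search over a whole game? How much is a correct opponent model worth? If it is commonly believed that everybody sees far, must play resemble backwards induction?

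**Our contribution.** We address these questions in the incremental model of random zero-sum games, with increments as in the abstract.

The *Exploitation Theorem* (Theorem 7) says that, for large $k$ and $n\ge Ck\log k$, a $k$-ply searcher concedes $\Theta(n/k^2)$ to a best-responding opponent, with high probability. The upper bound covers every opposing strategy, and hence every sight and every hierarchy of beliefs. The lower bound holds against backwards induction. So a perfect opponent model multiplies the gain of a fully sighted player by at most a constant, and $\sqrt n$ is the scale of foresight at which search becomes an approximate Nash equilibrium.

The *Contagion Theorem* (Theorem 12) says that uncertainty about foresight can nevertheless remove all predictive content. Once the first mover sees slightly more than twice the commonly believed minimum, with high probability each of her moves is the unique best response to some nested beliefs. When the range of foresights is narrow, beliefs of all orders are irrelevant. We do not locate the transition exactly.

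**Related literature.** Opponent-model search was developed in [9, 4, 7], mainly through algorithms and experiments. Kroer and Sandholm [10] study the computation of strategies against limited lookahead, and Mirrokni, Thain and Vetta [12] study its outcomes in particular economic games.

Nau [13] used incremental games to investigate when deeper search helps. Devroye and Kamoun [6] proved a law of large numbers for their value. Angel, Ray and Spinka [2] proved, for $\pm1$ increments, that the value is tight, converges in law for branching at least 3, and converges almost surely for branching at least 15. Their discrete increments lie outside our assumptions. Martin and Stasiński [11] ask when the top of a Galton–Watson tree determines a good first move. These works concern the value or a single decision, whereas we follow a whole play in which the opponent selects the positions.

Sensitivity to higher-order beliefs is familiar from Rubinstein [14] and Weinstein and Yildiz [17], where the beliefs concern payoffs. Here the payoffs and the evaluation rule are fixed, and only the depth of search is in doubt.

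Several of our tools are borrowed. Proposition 4 adapts Chen's squeezing argument for bistable waves [5]. Proposition 6 combines the two-copy method of Aldous and Bandyopadhyay [1] with Kolmogorov's estimate for critical branching. Counting near-optimal lines with a symmetric integral operator follows Wästlund [16], and exponential path counts are standard for branching random walks [3]. The main new steps are a certificate that follows a player through his changes of horizon, and an analysis of how the set of believable outcomes grows.

**Paper structure.** Section 2 defines the games. Section 3 compares the values seen from different horizons. Sections 4 and 5 prove the two theorems, and Section 6 lists open questions.

## 2 Random games with limited foresight

**Incremental games.** Fix an integer $b\ge2$ and a bounded, continuous, strictly positive density $\rho$ on $\mathbb R$. We write $\xi$ for a variable with this density, and assume $\mathbb E e^{\lambda|\xi|}<\infty$ for some $\lambda>0$. Gaussian increments are an example.

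**Definition 1 (Random incremental game).** The histories are the words of length at most $n$ over $b$ actions, with root $\varnothing$. Ann moves at even depth and Bob at odd depth. Before play, each history $u\ne\varnothing$ receives an independent copy $\xi_u$ of $\xi$. The *score* is given by $S(\varnothing)=0$ and
$$S(u)=S(v)+(-1)^{|v|}\xi_u\qquad\text{for each child $u$ of $v$.}$$
At a terminal history $z$, Ann receives $S(z)$ and Bob receives $-S(z)$.

**Horizons.** As in [15], a history $v$ on the frontier of sight is evaluated by averaging terminal payoffs. We average over all its continuations. The result is $S(v)+(-1)^{|v|}H_v$, where
$$H_v=\sum_{i=1}^{n-|v|}(-1)^{i-1}\bar\xi_i$$
and $\bar\xi_i$ is the mean of the $b^i$ increments $i$ levels below $v$. Since $\log\mathbb Ee^{y(\xi-\mathbb E\xi)}=O(y^2)$ for $|y|\le\lambda$, the moments $\mathbb Ee^{\lambda|H_v|}$ are bounded uniformly in $v$ and $n$.

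For a *horizon* $h\le n$, let $\hat U^h(v)$ be the backwards induction value of $v$, for Ann, in the game cut off and evaluated at depth $h$. The value of the game is $\mathrm{val}=\hat U^n(\varnothing)$.

**Definition 2 ($k$-ply search).** At depth $j$, a $k$-ply searcher moves to the child that is best for him according to $\hat U^{h_j}$, where $h_j=\min(j+k,n)$.

This is the sight-compatible backwards induction of [8, 15] for sights of depth $k$. Ties have probability zero and are ignored.

Positive constants $c,C$ may change from line to line. They depend only on $b$, $\rho$ and parameters explicitly held fixed, never on $n$ or $k$. We write $\|\cdot\|$ for the supremum norm and its operator norm, and $\langle\phi,\chi\rangle=\int\phi\chi$.

## 3 Comparing horizons

### 3.1 The law of backed-up values

Define
$$K\phi(x)=\mathbb E\,\phi(\xi-x)=\int\rho(x+y)\phi(y)\,dy,\qquad TG=(1-KG)^b .$$
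If $V_1,\dots,V_b$ are independent with distribution function $G$, then $\max_i(\xi_i-V_i)$ has distribution function $TG$. On $[0,1]$-valued functions, $T$ reverses order, is $b$-Lipschitz, and turns a translation into the opposite translation. The kernel of $K$ is symmetric, bounded below on compact sets, and satisfies
$$\frac1{2R}\iint_{[-R,R]^2}\rho(x+y)\,dx\,dy\to1\qquad(R\to\infty).\tag{1}$$

**Proposition 3.** *There is a distribution function $F$ with $TF=F$.*

*Proof.* Clip $\max_i(\xi_i-V_i)$ to $[-M,M]$. By Schauder's theorem, the resulting map on laws has a fixed point $F_M$, and $F_M=TF_M$ on $(-M,M)$. The functions $TF_M$ are uniformly Lipschitz, so a subsequence converges locally uniformly to a nondecreasing $F$ with $F=TF$.

The limits of $F$ at $\pm\infty$ are exchanged by $\psi(y)=(1-y)^b$. The derivative of $\psi\circ\psi$ at $1-s$ is $b^2(s-s^{b+1})^{b-1}$, which is strictly unimodal. So the only fixed points of $\psi\circ\psi$ are $0$, $1$ and the fixed point $p$ of $\psi$. It remains to exclude $F\equiv p$.

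We have $p>1/(b+1)$, so $b(1-p)^{b-1}=bp/(1-p)$ exceeds some $r>1$. If $F\equiv p$, then for each $R$ and large $M$ in the subsequence, the positive density $f_M$ satisfies
$$f_M(x)\ge r\int_{-R}^R\rho(x+y)f_M(y)\,dy\qquad(|x|\le R).$$
Divide by $f_M(x)$ and integrate. Symmetry and $s+1/s\ge2$ give $2R\ge r\iint_{[-R,R]^2}\rho(x+y)$, contradicting (1). ∎

Fix this $F$ and put
$$A=1-KF,\quad a=A',\quad w=bA^{b-1},\quad f=F'=wa,\quad L\phi=wK\phi .$$
Then $a=Kf$. Both $a$ and $f$ are positive continuous densities vanishing at infinity. Moreover
$$Lf=f,\qquad\langle a,L\phi\rangle=\langle a,\phi\rangle,\qquad L^21(x)=w(x)\,\mathbb Ew(\xi-x)\to0\quad(|x|\to\infty).\tag{2}$$

**Proposition 4.** *There are deterministic numbers $z_h$, with $|z_h|\le C$, for which the following holds. Put*
$$U^h=\hat U^h+z_h,\qquad V^h(v)=(-1)^{|v|}\big(U^h(v)-S(v)\big).$$
*The distribution function of $V^h(v)$ is uniformly within $Ce^{-c(h-|v|)}$ of $F$, and $\mathbb Ee^{\lambda|V^h(v)|}\le C$.*

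*Proof.* For any $z_h$ we have $V^h(v)=\max_u(\xi_u-V^h(u))$, over the children $u$ of $v$. Say that $G$ has a *bracket* $(d,\epsilon)$ at $z$ if
$$F(\cdot+z)-\epsilon\le G\le F(\cdot+z+d)+\epsilon .$$
We give two ways of passing from a bracket for $G$ to one for $T^2G$.

(A) If $\|G-F\|\le\epsilon$, Taylor's formula gives $|T^2G-F|\le\epsilon L^21+C\epsilon^2$. For $\epsilon$ below some $\epsilon_0$, this is at most $\epsilon/2$ outside a fixed compact set. Near that set $f$ is bounded below. Hence, for some $C_1$,
$$F(\cdot-C_1\epsilon)-\epsilon/2\le T^2G\le F(\cdot+C_1\epsilon)+\epsilon/2 .$$
Apply this to the two sides of a bracket, truncated to $[0,1]$. The bracket $(d,\epsilon)$ becomes $(d+2C_1\epsilon,\epsilon/2)$.

(B) Fix $D$, let $d\le D$, and translate so that $z=0$. Truncate $G$ to a function $\tilde G$ between $F$ and $F(\cdot+d)$. One of $\tilde G-F$ and $F(\cdot+d)-\tilde G$ has integral at least $cd$ over $[0,1]$. Suppose it is the first; the other case is symmetric.

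Two uses of $|s^b-t^b|\ge\max(s,t)^{b-1}|s-t|$ give $T^2\tilde G\ge F+cd$ on any fixed compact set. Choose the set so that $f\le1/(16C_1)$ within distance 1 of its complement. For every sufficiently small $\tau>0$ we get
$$T^2\tilde G\ge F(\cdot+\tau d)-\tau d/(16C_1)$$
everywhere. So $(d,\epsilon)$ becomes $\big((1-\tau)d,\ b^2\epsilon+\tau d/(16C_1)\big)$.

The laws of the $H_v$ have a common bracket $(d_0,\epsilon_0)$. Put $D=d_0+8C_1\epsilon_0$. Use (B) when $\epsilon\le\tau d/(32C_1b^2)$, and (A) otherwise. For small $\tau$ this keeps $\epsilon\le\epsilon_0$. The quantity $\Phi=d+8C_1\epsilon$ falls by at least $\tau d/4$ in the first case and by $2C_1\epsilon$ in the second, so it always falls by a fixed fraction. Each step moves $z$ by at most $\Phi$. The iterates therefore converge exponentially to a bounded translate of $F$, which we remove by the choice of $z_h$. Odd iterates follow because $T$ is Lipschitz.

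For the moments, write $V_\ell$ for $V^h(v)$ when $h-|v|=\ell$, and let $m_\ell=\mathbb Ee^{-\lambda V_\ell}$. Then $\mathbb Ee^{\lambda V_{\ell+1}}\le Cm_\ell$. Also $e^{-\lambda V_{\ell+2}}$ is the minimum of $b$ independent copies of $Z=e^{\lambda(V_{\ell+1}-\xi)}$. By the convergence just proved, for a large constant $y$ and all large $\ell$,
$$m_{\ell+2}\le y+\mathbb P(Z>y)\,\mathbb EZ\le y+m_\ell/2 .$$
Each of the boundedly many earlier levels increases $\mathbb Ee^{\lambda|V_\ell|}$ by at most a constant factor. ∎

The constants $z_h$ affect no decision, so we work with $U^h$ from now on.

### 3.2 Thresholds

The *position* of a threshold $t\in\mathbb R$ at $v$ is $x=(-1)^{|v|}(t-S(v))$. Its position at a child $u$ is $\xi_u-x$. Given $x$, the probability that $U^h(u)$ is worse than $t$ for the mover at $v$ is
$$A^h_v(x)=\mathbb P\big(\xi_u-V^h(u)\le x\big).$$
By Proposition 4, $\|A_v^h-A\|\le Ce^{-c(h-|v|)}$, and these functions are uniformly bounded below on compact sets.

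**Proposition 5.** *Let $A_1,\dots,A_m$ be functions of the form $A^h_v$, possibly with different horizons, such that $\sum_i\|A_i-A\|\le\eta\le1$. For $\delta\ge0$ put $L_i\phi=bA_i(\cdot-\delta/2)^{b-1}K\phi$. Then*
$$\|L_1\cdots L_m\|\le Ce^{-c\delta(m-1)}.$$
*If $\delta=0$, then also $\|L_1\cdots L_m-L^m\|\le C\eta$ and $L_1\cdots L_m(f-\eta)^+\ge f-C\eta$.*

*Proof.* Let $Y,Y'$ be independent with distribution functions $A_i,A_{i+1}$. Then
$$L_iL_{i+1}1(x)\le b^2\,\mathbb P\big(Y+\delta/2\le x\le\xi-Y'-\delta/2\big).\tag{3}$$
This is at most $Ce^{-\lambda\delta}$, which settles the case where $\delta$ exceeds a large constant.

For bounded $\delta$, first suppose that every $A_i$ equals $A$, and call the operator $L_{[\delta]}$. There are $R$ and $C_2$ such that, for $\phi\ge0$,
$$\|L^2\phi\|\le\tfrac14\|\phi\|+C_2\int_{-R}^R\phi\le\tfrac14\|\phi\|+C\langle a,\phi\rangle.\tag{4}$$
For large $|x|$ this follows from (2). For the remaining $x$, use $L^2\phi(x)\le b^2\mathbb E\phi(x+\xi'-\xi)$, where $\xi'$ is an independent copy of $\xi$ and the difference has a bounded density.

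Let $\delta\le1$. Since $w-w(\cdot-\delta/2)\ge c\delta$ on $[0,1]$, there is $\gamma\in(0,1]$ with
$$\langle a,L_{[\delta]}^2\phi\rangle\le\langle a,L_{[\delta]}\phi\rangle\le\langle a,\phi\rangle-\gamma\delta C_2\int_{-R}^R\phi .$$
By (4), the functional $\Lambda(\phi)=\langle a,\phi\rangle+\gamma\delta\|\phi\|$ satisfies
$$\Lambda(L_{[\delta]}^2\phi)\le\Lambda(\phi)-\tfrac34\gamma\delta\|\phi\|\le\big(1-\tfrac38\gamma\delta\big)\Lambda(\phi).$$
Feeding the resulting decay of $\langle a,L_{[\delta]}^{2j}1\rangle$ into (4) gives $\|L_{[\delta]}^m\|\le Ce^{-c\delta m}$. Monotonicity in $\delta$ extends this to any bounded range.

In general $\|L_i-L_{[\delta]}\|\le C\|A_i-A\|$. Expanding the product in these differences bounds its norm by $Ce^{-c\delta m}\prod_i(1+C\|A_i-A\|)$. At $\delta=0$, the terms containing a difference sum to at most $C\eta$. The last claim then follows from $Lf=f$. ∎

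Fix horizons $g,h$ and a gap $\delta\ge0$. Say that $v$ is *split* at $t$ if
$$U^g(v)\le t-\delta/2\quad\text{and}\quad U^h(v)>t+\delta/2 .$$
Let $d_v(x)$ be the probability of this when $t$ has position $x$ at $v$. Put $\ell=\min(g,h)-|v|$.

**Proposition 6.** *Let $J$ be a compact set.*

1. *If $\ell\ge C$, then $\|d_v\|+\int d_v\le(C/\ell)e^{-c\delta\ell}$.*
2. *If $|g-h|\ge2$, then $Kd_v\ge c(\ell,\delta,J)>0$ on $J$.*
3. *If $|g-h|\ge2$, $\delta=0$ and $\ell\ge1$, then $Kd_v\ge c(J)/\ell$ on $J$.*

*Proof.* A history of Ann's is split exactly when all its children have $U^g\le t-\delta/2$ and at least one is split. A history of Bob's is split exactly when all its children have $U^h>t+\delta/2$ and at least one is split. So, with $u$ a child of $v$,
$$d_v(x)=\Psi\big(A_v^\bullet(x-\delta/2),\,Kd_u(x)\big),\qquad\Psi(B,y)=B^b-\big((B-y)^+\big)^b,\tag{5}$$
where $\bullet$ is $g$ for Ann and $h$ for Bob. The function $\Psi$ is nondecreasing in both arguments. In (5) we have $y\le B\le1$, and on that range
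$$\max\big(B^{b-1}y,\ bB^{b-1}y-b^2y^2\big)\le\Psi(B,y)\le bB^{b-1}y-B^{b-2}y^2.\tag{6}$$

(1) Start $3\ell/4$ levels below $v$ and move up in three equal stages. Throughout, replacing $A^\bullet$ by $A$ costs at most $Ce^{-c\ell}$.

First take $\delta=0$, and write $\mu=\langle a,d\rangle$ at a given level. By (2) and Cauchy–Schwarz,
$$\mu^2=\Big(b\int aA^{b-1}Kd\Big)^2\le b^2\int aA^{b-2}(Kd)^2 .$$
By (6), the value of $\mu$ one level higher is at most $\mu-\mu^2/b^2+Ce^{-c\ell}$. Hence $\mu\le C/\ell$ from the end of the first stage onwards. Iterating (4) through the second stage gives $\|d\|\le C/\ell$.

A positive gap only decreases $d$, so this bound holds for every $\delta$. Proposition 5, applied through the third stage, supplies the factor $e^{-c\delta\ell}$. For the integral, use (3) on the last two levels: its right side has bounded integral.

(2) Suppose first that $\ell=0$. With probability at least $1/2$, both $H$ and $V^{\max(g,h)}$ are bounded in absolute value by a constant at all grandchildren of $v$. This event is independent of the increments on the two levels below $v$. Take $D$ large, and require those increments to lie within 1 of zero, with one of the following sets of exceptions.

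- One child has increment within 1 of $D$. Then $V^{\max(g,h)}(v)=D+O(1)$ and $H_v=D/b+O(1)$.
- Every child has one reply with increment within 1 of $D$. Then $V^{\max(g,h)}(v)=-D+O(1)$ and $H_v=-D/b+O(1)$.

Both configurations have positive probability, and they order the two values in opposite ways. So $d_v\ge c(\delta)$ on a unit interval around $3D/4$ or $-3D/4$. Positivity of $\rho$ gives the claim for $\ell=0$. The bound $\Psi\ge B^{b-1}y$ carries it upwards.

(3) Fix a small $\eta$. Choose $\ell_0$ so that the errors $\|A^\bullet-A\|$ at distances beyond $\ell_0$ sum to at most $\eta$. By part 2, we may assume $\ell>\ell_0$, and at distance $\ell_0$ we have $d\ge\alpha(f-\eta)^+$ with $\alpha=c(\eta)/\ell\le\eta/\ell$.

Run (5) from this smaller function. By Proposition 5 its iterates have norm at most $C\alpha$. By (6) and Proposition 5 again,
$$d_v\ge\alpha(f-C\eta)-C\ell\alpha^2\ge\alpha(f-C'\eta),$$
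with $C'$ independent of $\eta$. For small $\eta$ this gives $d_v\ge c/\ell$ on $[0,1]$, and the claim follows. ∎

These proofs also work with $H_v=0$. Both theorems below therefore hold as well for players who evaluate the frontier by its current score.

## 4 Exploiting limited foresight

Let Bob be a $k$-ply searcher. Write $P_{\rm BI}$ for Ann's payoff when she follows backwards induction in the whole game. Write $P_{\max}$ for the largest payoff she can obtain against Bob, knowing the game and his strategy.

**Theorem 7 (Exploitation Theorem).** *In the game of Definition 1, let $k\ge C$ and $n\ge Ck\log k$. With probability at least $1-Ce^{-cn/k}$,*
$$c\,\frac n{k^2}\le P_{\rm BI}-\mathrm{val}\le P_{\max}-\mathrm{val}\le C\,\frac n{k^2}.$$
*The corresponding statement holds with the players exchanged.*

The proof does not use who moves first, so we treat only the displayed case.

**Corollary 8.** *Under the same assumptions and with the same probability bound, the least $\epsilon$ for which $k$-ply search by both players is an $\epsilon$-Nash equilibrium is $\Theta(n/k^2)$.*

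*Proof.* The two players' gains from their best deviations are nonnegative. Their sum equals the sum of the two amounts, measured from the value, that Theorem 7 bounds. ∎

### 4.1 Paths and quiet steps

Bob's successive errors depend on overlapping subtrees, and Ann influences which subtrees he meets. We handle this dependence by fixing a path and, at each step, reading only the subtrees that branch off it.

Fix a path $v_0=\varnothing,v_1,\dots$. The *data* of step $j$ are the increments at the children of $v_j$ and at all descendants of the siblings of $v_{j+1}$. Different steps have independent data.

Let $Y_j^g$ be the best value of $U^g$ among those siblings, for the mover at $v_j$. Given earlier data, it has density at most $b\|\rho\|$. Step $j$ is *quiet for $(g,t)$* if $Y_j^g\le t$ when Ann moves, and $Y_j^g>t$ when Bob moves.

For a block of $m\le k$ consecutive steps, write
$$\mathbb M[\,\cdot\,]=b^m\,\mathbb E[\,\cdot\mid\text{data before the block}].$$
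The factor $b^m$ accounts for the sum over paths. If $t$ has position $x$ at $v_j$, step $j$ is quiet with probability $A^g_{v_j}(x)^{b-1}$, independently of the increment on the path. So if $X$ and $X'$ are the positions of $t$ at the two ends of the block,
$$\mathbb M\big[\phi(X');\ \text{all steps quiet}\big]=L_1\cdots L_m\phi(X),\tag{7}$$
with operators as in Proposition 5 and $\delta=0$. All horizons below stay at least $k/2$ levels ahead, so that proposition applies with $\eta=o(1)$ as $k\to\infty$.

We often use the following consequence. Attach to each step a nonnegative factor determined by the data up to and including that step. Suppose that $r$ specified steps are *marked*, and that their factors have conditional mean at most $\epsilon$. Suppose that on each unmarked stretch the factors are indicators of quietness, for a pair known when the stretch begins. Successive conditioning gives
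$$\mathbb M[\text{product of the factors}]\le C(C\epsilon)^r.\tag{8}$$

### 4.2 The upper bound

Take $m=\lfloor k/8\rfloor$ and $\theta=c_0k$, with $c_0$ a sufficiently small constant.

**Proposition 9 (Certificates).** *Consider the block from $v_i$ to $v_{i+m}$, where $i+m\le n-3k/4$. Let $g\ge i+3k/4$ and $t$ be determined by earlier data. Using also the data of the block, one can choose $g'\in\{h_i,\dots,h_{i+m-1}\}$ and $t'\in[-\infty,\infty)$ such that:*

1. *if $U^g(v_i)\le t$ and Bob's moves in the block follow the path, then $U^{g'}(v_{i+m})\le t'$;*
2. *$\mathbb M[e^{\theta(t'-t)}]\le C$.*

*Proof.* At Bob's steps write $Y_j^*=Y_j^{h_j}$. If he follows the path, then $U^{h_j}(v_{j+1})\le Y^*_j$. For any current pair $(g,t)$, conditionally on earlier data,
$$\mathbb E\big[e^{\theta(Y_j^*-t)};\,Y_j^*\le t\big]\le\frac Ck,\qquad\mathbb E\big[e^{2\theta(Y_j^*-t)};\,Y_j^g\le t<Y_j^*\big]\le\frac Ck.\tag{9}$$
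The first estimate follows from the density bound. For the second, if $Y_j^g\le t$ and $Y_j^*>t+\delta$, then some sibling is split with gap $\delta$. By Proposition 6 this has probability at most $(C/k)e^{-c\delta k}$, and $c_0$ is small.

*First pass.* Go down the block and update the current pair as follows.

- At a quiet step, keep it.
- At a step of Ann's that is not quiet, stop with $t'=-\infty$ and any permitted $g'$.
- At a step $j$ of Bob's that is not quiet, replace it by $(h_j,Y_j^*)$.

Under the hypothesis of part 1, the inequality $U^g(v_j)\le t$ persists for the current pair. In particular the second case cannot occur under that hypothesis.

If some step is not quiet, output the final pair. To bound this contribution, sum over the sets of steps at which a replacement occurs. Mark those steps, with factors $e^{\theta(Y_j^*-t)}1_{\{Y_j^g\le t\}}$. By (8) and (9), the total is at most $C(1+C/k)^m\le C$.

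*Second pass.* It remains to treat the event $Q$ that every step is quiet for the initial pair $(g,t)$. Here the old horizon still has to be replaced by a new one. Let $p^*$ be the least positive integer $p$ such that $Y_j^*\le t+p/k$ at some step of Bob's.

For each $p\ge1$, go down the block from $(\tilde g,\tilde t)=(g,t+p/k)$. At each step of Bob's with $\min(Y^*_j,Y_j^{\tilde g})\le\tilde t$, replace the pair by $(h_j,\max(\tilde t,Y_j^*))$. Otherwise keep it. This also preserves $U^{\tilde g}(v_j)\le\tilde t$. For $p=p^*$ at least one replacement occurs, and we output the final pair of that run.

Let $\Delta_p$ be the total increase of $\tilde t$ in run $p$. The threshold rises only when $Y_j^{\tilde g}\le\tilde t<Y_j^*$. By (9) we can write $e^{2\theta\Delta_p}=\prod_j(1+Z_j)$, where each $Z_j\ge0$ has conditional mean at most $C/k$. Expanding and using (8),
$$\mathbb M[e^{2\theta\Delta_p};\,Q]\le C .$$

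Let $p\ge2$ and $\delta=(p-1)/k$. On $Q\cap\{p^*=p\}$, Ann's steps are quiet for $(g,t)$, and each step $j$ of Bob's is quiet for $(h_j,t+\delta)$. Tracking the position of $t+\delta/2$ gives exactly the operators of Proposition 5 with gap $\delta$. Hence
$$\mathbb M[1;\,Q,\,p^*=p]\le Ce^{-cp},$$
with $c$ independent of $c_0$. For $p=1$ this follows from (7). By Cauchy–Schwarz,
$$\mathbb M[e^{\theta(t'-t)};\,Q]\le C\sum_{p\ge1}e^{c_0p}e^{-cp/2}\le C .\qquad∎$$

Start at the root with the pair $(n,t)$, and apply Proposition 9 block after block. Each output horizon is an admissible input for the next block, and a threshold $-\infty$ is kept for good. Stop after the first block that begins at depth at least $n-k$. This block ends by depth $n-3k/4$, and its output horizon is $n$.

From there on Bob plays perfectly. So if $U^n(\varnothing)\le t$, then $P_{\max}+z_n$ is at most the largest final threshold over all paths. Summing over paths through the $O(n/k)$ blocks gives
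$$\mathbb E\big[e^{\theta(P_{\max}+z_n-t)};\ U^n(\varnothing)\le t\big]\le e^{Cn/k}.\tag{10}$$

By Proposition 4, $|U^n(\varnothing)|<n/k$ except with probability $Ce^{-\lambda n/k}$. Apply Markov's inequality to (10) at the $2n+1$ multiples of $1/k$ in $[-n/k,n/k]$. Since $U^n(\varnothing)=\mathrm{val}+z_n$,
$$\mathbb P(P_{\max}-\mathrm{val}>y)\le Ce^{-\lambda n/k}+Cn\,e^{Cn/k-\theta y}.$$
Take $y$ to be a large multiple of $n/k^2$. The assumption $n\ge Ck\log k$ absorbs the factor $n$, and the upper bound follows.

### 4.3 The lower bound

Now Ann follows backwards induction. Use blocks of length $m=\lfloor\epsilon k\rfloor$ within the first $n-k-2$ steps, where $\epsilon$ is a small constant chosen below. We maintain the inequality $U^n(v_j)>t$, assuming that it holds initially and that the play follows the path.

- At a step that is quiet for $(n,t)$, keep $t$.
- At any other step of Ann's, raise $t$ to $Y_j^n$. This is valid because she chooses the best child.
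- At any other step of Bob's the assumption is contradicted, and we set $t=+\infty$.

There is one more way to rule out a path. In a block that is wholly quiet, call a step *misread for $h$* if it is not quiet for $(h,t)$. An *obstruction* is a step $i$ of Bob's and a later step $j$ of Ann's, both misread for $h_i$, with no step between them misread for $h_i$. In that case $U^{h_i}(v_j)>t$, and backing up gives
$$U^{h_i}(v_{i+1})>t\ge Y_i^{h_i}.$$
So Bob leaves the path at step $i$. We set $t=+\infty$ after any wholly quiet block with an obstruction.

*Obstructions have constant weight.* Let $C_3=\sup_j\|L^j\|$. By (2), choose $R$ with $C_3L^21\le1/2$ outside $[-R,R]$. Let $Q$ be the event that the block is wholly quiet. We claim that, for a suitable $\epsilon$ and some $\zeta>0$,
$$\mathbb M\big[f(X');\,Q,\ \text{obstruction}\big]\ge\zeta\qquad\text{whenever }|X|\le R.\tag{11}$$

Let $N$ count the pairs consisting of a step $i$ of Bob's and a later step $j$ of Ann's, both misread for $h_i$. Let $N'$ count such pairs together with an intermediate step misread for $h_i$. On $Q$, the indicator of an obstruction is at least $N-N(N-1)-N'$.

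By Proposition 6(1), a step is quiet and misread for a given horizon with conditional probability at most $C/k$. Every term of $N(N-1)+N'$ involves three or four distinct steps. So (8) gives
$$\mathbb M\big[(N(N-1)+N')f(X');\,Q\big]\le C\epsilon^3 .$$

For the first moment, fix $\eta>0$ so small that $f-C\eta\ge\eta$ on $[-R,R]$, with $C$ from Proposition 5. Evaluate the term of a pair $(i,j)$ from the bottom of the block upwards. Each quiet stretch maps $(f-\eta)^+$ to at least $(f-C\eta)^+$.

A step is quiet and misread if one sibling is split in the appropriate direction and all other siblings are worse than $t$ for the mover under $U^n$. By Proposition 6(3), this has probability at least $c/k$ on the compact support of $(f-\eta)^+$. Such a step therefore maps $(f-C\eta)^+$ to at least $(c/k)(f-\eta)^+$.

Thus each pair contributes at least $c/k^2$, and $\mathbb M[Nf(X');Q]\ge c\epsilon^2$. The constants do not depend on $\epsilon$, so a small $\epsilon$ gives (11).

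*Each block contracts.* Put $\omega=\min(1,\zeta/C_3)$ and $\Theta=C_4k$. Let $t'$ be the threshold after the block and $X'$ its position; the weight below is zero when $t'=+\infty$.

At Ann's steps, $\mathbb E[e^{-\Theta(Y_j^n-t)};Y_j^n>t]\le C/\Theta$. By (8), blocks containing a raise contribute at most $Ck/\Theta$. Together with (7), (11) and Proposition 5, this gives
$$\mathbb M\big[e^{-\Theta(t'-t)}(f+\omega)(X')\big]\le\big(f+\omega L^m1-\zeta1_{[-R,R]}\big)(X)+C/C_4+o(1).$$
For large $C_4$ and $k$, the right side is at most $f(X)+3\omega/4$, and hence at most $(1-c)(f+\omega)(X)$.

After the last block Ann secures at least the value of the position reached. Iterating over at least $cn/k$ blocks and summing over paths,
$$\mathbb E\big[e^{-\Theta(P_{\rm BI}+z_n-t)};\ U^n(\varnothing)>t\big]\le Ce^{-cn/k}.$$
The same grid as before yields
$$\mathbb P(P_{\rm BI}-\mathrm{val}\le y)\le Ce^{-\lambda n/k}+Cn\,e^{-cn/k+\Theta y}.$$
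Take $y$ to be a small multiple of $n/k^2$, and the constant in $n\ge Ck\log k$ large enough to absorb the factor $n$. This completes the proof of Theorem 7. ∎

## 5 Nested beliefs and long foresight

### 5.1 Foresight hierarchies

We now let players be unsure how far others see.

**Example 10 (Doubts accumulate).** Ann has two moves. Depending on what is believed about later movers, *left* yields 0 or 2, and *right* yields 1 or 3. She chooses *left* if she expects 2 and 1. Bob, who moves just before her, may attribute those expectations to her while himself expecting 0 after *left*. He may also expect *right* followed by 3. Two ranges of width 2 have become one range of width 3, at the next order of belief.

A *history-sequence* is a sequence $q$ of histories that starts with $\varnothing$, each strictly extending the previous one. As in [15], it stands for what the first mover believes that the second believes, and so on, about the last.

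**Definition 11 (Foresight hierarchies).** Let $k\le\bar k\le n$. A *$(k,\bar k)$-hierarchy* assigns horizons $\beta(q)$ to history-sequences. It has $\beta(\varnothing)=\bar k$. For every $v$ strictly below the last entry of $q$ with $|v|<\beta(q)$, it has
$$\beta(q,v)=\min\big(\beta(q),\,|v|+r(q,v)\big),$$
where the *believed foresight* $r(q,v)$ is any integer in $[k,\bar k]$.

The move *prescribed* by $q$ is defined recursively. From each child of its last entry, follow the moves prescribed by the sequences $(q,v)$ down to depth $\beta(q)$, and evaluate the history reached. The sequence $q$ prescribes the child whose result is best for the mover.

These are sight-compatible belief structures in the sense of [15]. The prescription is the Nested Beliefs Solution, as computed by Algorithms 2–4 there. In the next theorem, hierarchies are quantified after the game has been drawn.

**Theorem 12 (Contagion Theorem).** *In the game of Definition 1, let $C\le k\le\bar k\le n$.*

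1. *If $\bar k\le k+ck/\log k$, then with probability at least $1-C(\log k)/k$, every $(k,\bar k)$-hierarchy prescribes the backwards induction move at the root.*
2. *Fix $\varepsilon>0$. If $\bar k\ge(2+\varepsilon)k$, then with probability tending to 1 as $k\to\infty$, uniformly in $\bar k$ and $n$, each of the $b$ moves at the root is prescribed by some $(k,\bar k)$-hierarchy. Only the believed foresights $k$ and $\bar k$ are needed.*

### 5.2 A narrow range of foresights

*Proof of part 1.* Let $m=\max(1,\bar k-k)$. For $|v|=m$, let $I(v)$ be the smallest interval containing $U^h(v)$ for all $h\in\{k,\dots,\bar k\}\cup\{n\}$. For $|v|<m$, call a child *live* unless some sibling's interval is entirely better for the mover. Let $I(v)$ be the convex hull of the intervals of the live children.

From depth $m$ on, no believed foresight shortens the inherited horizon. A sequence with horizon $h$ therefore predicts backwards induction for $U^h$ there. By induction upwards, every move prescribed at depth less than $m$ is live, and its predicted result, shifted by $z_h$, lies in $I(v)$. The same holds for backwards induction in the whole game. It suffices to show that the root is unlikely to have two live children.

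Let $W(v)$ be the length of $I(v)$. If only one child $u$ is live, it is the backwards induction child and $W(v)=W(u)$. In any case the live intervals share a point, so $W(v)\le\sum_uW(u)$. Given the increments below two children $u,u'$, their intervals meet with probability at most $\|\rho\|(W(u)+W(u'))$.

For an integer $r\ge1$, let $\nu_v(dx)=\mathbb E[W(v)^r;\,V^n(v)\in dx]$. The preceding remarks give
$$\nu_v(dx)\le bA_v^n(x)^{b-1}\Big(\int\rho(x+y)\,\nu_u(dy)\Big)dx+\nu'(dx),$$
where $\nu'$ has mass at most $C\,\mathbb E(\sum_uW(u))^{r+1}$. Any product of these linear operators increases total mass by at most a constant factor. This follows by transposing it and applying Proposition 5 in the reverse order.

Let $G_i(\theta)$ be the power series of $\mathbb Ee^{\theta W(v)}-1$ at depth $m-i$. Iterating the last display gives, coefficient by coefficient,
$$G_i\le C_5G_0+C_5\sum_{j<i}G_j'(1+G_j)^{b-1}.$$
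So $G_i$ is dominated coefficientwise by $Z_i$, where
$$Z_0=C_5G_0,\qquad Z_{i+1}=Z_i+C_5Z_i'(1+Z_i)^{b-1}.$$
Put $s=2^{b-1}C_5$. If $\theta\ge0$ and $Z_i(\theta+s)\le1$, convexity gives
$$Z_{i+1}(\theta)\le Z_i(\theta)+sZ_i'(\theta)\le Z_i(\theta+s)\le1.\tag{12}$$

In Proposition 6, $\int d_v=\mathbb E(U^h(v)-U^g(v)-\delta)^+$. Markov's inequality and a union bound over pairs of horizons give, at depth $m$,
$$\mathbb P(W>\delta+1/k)\le Ck^2e^{-c\delta k}.$$
Thus $W$ is stochastically dominated by $C(\log k)/k$ plus an exponential variable of mean $C/k$. It follows that $Z_0(\theta_0)\le1$ when $\theta_0$ is a small multiple of $k/\log k$.

If $m\le\theta_0/(2s)$, then (12) gives $G_{m-1}(\theta_0/2)\le1$. So $\mathbb EW\le2/\theta_0$ at depth 1. The root has two live children with probability at most $C/\theta_0$, as required. ∎

### 5.3 A wide range of foresights

The proof of part 2 compares two rates. Going up the tree, a disagreement of small size $\delta$ between two horizons becomes rarer at a rate proportional to $\delta$. Once it has become a doubt about somebody's move, it spreads at the same rate, to first order. So about $k$ levels of growth undo $k$ levels of decay.

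*Proof of part 2.* Put $h=\bar k$, and allow only the foresights $k$ and $\bar k$. Call a child of $v$ *believable* if a sequence ending at $v$, with inherited horizon $h$, can be made to prescribe it. Let $\mathcal O(v)$ be the set of values $U^h(z)$ at histories $z$ of depth $h$ reached from $v$ by believable moves.

Believed foresight $k$ makes the $k$-ply move believable when $|v|+k\le h$. Believed foresight $\bar k$ keeps the horizon at $h$. The beliefs about different later movers belong to different history-sequences, so they can then be chosen separately. Hence:

> (∗) A child $u$ is believable if, for each sibling $u'$, some value in $\mathcal O(u)$ is better for the mover than some value in $\mathcal O(u')$.

In particular $U^h(v)\in\mathcal O(v)$. At the root, every child satisfying (∗) is prescribed by some hierarchy.

Call $v$ *$\delta$-open at $t$* if $\mathcal O(v)$ contains a value at most $t-\delta/2$ and a value above $t+\delta/2$. Let $o_v^\delta(x)$ be the probability of this when $t$ has position $x$.

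Suppose Ann moves at $v$. Call a child $u$ *harmless* if $\min\mathcal O(u)\le t+\delta/2$. Open children are harmless, and so are children with $U^h(u)\le t+\delta/2$. If all children are harmless and one is open, then $v$ is open by (∗). Bob's case is symmetric. By monotonicity of $\Psi$,
$$o^\delta_v(x)\ge\Psi\big(A^h_v(x+\delta/2),\,Ko^\delta_u(x)\big).\tag{13}$$
This is recursion (5) with the sign of $\delta$ reversed.

*Step 1: the two rates.* For real $\delta$, put $w_\delta=w(\cdot+\delta/2)$. The operator $w_\delta K$, restricted to $[-R,R]$, is compact and self-adjoint in $L^2(dx/w_\delta)$, with a positive kernel. Its largest eigenvalue has a bounded nonnegative eigenfunction.

Test its Rayleigh quotient on the restriction of $w_\delta a=f+y$, where $y=(w_\delta-w)a$ has $L^2$ norm $O(|\delta|)$. As $R\to\infty$ the quotient tends to
$$\frac{\langle f+y,K(f+y)\rangle}{\langle f+y,a\rangle}=\frac{\langle f,a\rangle+2\langle y,a\rangle+O(\delta^2)}{\langle f,a\rangle+\langle y,a\rangle}=1+\kappa\delta+o(\delta),$$
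where $\kappa=\int w'a^2/(2\langle f,a\rangle)>0$.

Choose $\gamma\in(0,1/2)$ with $(1+2\gamma)/(1-2\gamma)<1+\varepsilon/2$. We can then fix a small $\delta>0$ and nonzero, bounded, compactly supported functions $\phi_\pm\ge0$ with
$$w_{\pm\delta}K\phi_\pm\ge e^{(\pm1-\gamma)\kappa\delta}\phi_\pm .$$
Now use (5), (6) and (13). There is $\alpha_0>0$ such that, for $\alpha\le\alpha_0$ and beyond a constant distance from the horizons,
$$d_u\ge\alpha\phi_-\ \Rightarrow\ d_v\ge\alpha e^{-(1+2\gamma)\kappa\delta}\phi_-,\tag{14}$$
$$o_u^\delta\ge\alpha\phi_+\ \Rightarrow\ o_v^\delta\ge\alpha e^{(1-2\gamma)\kappa\delta}\phi_+.\tag{15}$$

*Step 2: a rare doubt spreads.* Let $|v|=h-k-2$, so that the $k$-ply horizon at $v$ is $g=h-2$. Suppose Ann moves at $v$; Bob's case is again symmetric. Consider the event that:

- the first child has $U^g\le t-\delta/2$ and $U^h>t+\delta/2$;
- every other child has $U^h\le t-\delta/2<U^g$.

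The $k$-ply move then goes to a child with $U^h\le t-\delta/2$, while $U^h(v)>t+\delta/2$. So $v$ is $\delta$-open. Apply Proposition 6(2) and (14) to the first child, and Proposition 6(3) to the others. By independence,
$$o_v^\delta\ge c\,k^{1-b}e^{-(1+2\gamma)\kappa\delta k}\,\phi_+ .$$
By (15), for large $k$ we reach $o^\delta\ge\alpha_0\phi_+$ within a further $(1+\varepsilon/2)k$ levels. At least $\varepsilon k/2-2$ levels remain above.

*Step 3: the doubt widens.* Suppose one child of $v$ is $\delta$-open at $t+\delta/2$ and all the others are $\delta$-open at $t-\delta/2$. Every child then has values on both sides of $t$. By (∗) all are believable, so $v$ is $2\delta$-open at $t$.

Repeat this, using positivity of $\rho$. For any fixed width $\Delta$ and any fixed compact set, we obtain $o^\Delta\ge c$ on that set after a number of levels independent of $k$.

*Step 4: the doubt becomes typical.* Fix a small $\eta>0$. By (1), for large $R$ the top eigenfunction of $K$ on $[-R,R]$ gives a function $\phi\ge0$, supported there, with maximum 1 and $K\phi\ge(1-\eta)\phi$. By Proposition 4, choose $\Delta$ so that $A_v^h(x+\Delta/2)\ge1-\eta$ for all $v$ and $|x|\le R$.

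If $o_u^\Delta\ge\alpha\phi$ with $\alpha\le1$, then (13) and concavity give
$$o_v^\Delta\ge(1-\eta)^b\big(1-(1-\alpha\phi)^b\big)\ge(1-\eta)^b\big(1-(1-\alpha)^b\big)\,\phi .$$
Step 3 supplies a starting value $\alpha>0$ independent of $k$, and the number of remaining levels tends to infinity. The coefficients converge to the positive fixed point $\alpha_\eta$ of $\alpha\mapsto(1-\eta)^b(1-(1-\alpha)^b)$. Moreover $\alpha_\eta\to1$ as $\eta\to0$.

Choose $t$ with $\phi(t)=1$. Independently, each child of the root is $\Delta$-open at $t$ with probability at least $(1-\eta)\alpha_\eta-o(1)$. When all are open, all satisfy (∗). Letting $\eta\to0$ completes the proof. ∎

## 6 Conclusions and potential developments

In the random games studied here, and in the range of Theorem 7, depth-limited search is an approximate equilibrium whose error per move has order $1/k^2$. An exact model of the searcher changes a fully sighted opponent's gain by at most a constant factor. Common belief in long foresight, however, does not by itself restrict the first move. Predictions from nested beliefs need a further restriction, and a narrow range of believed foresights is one that suffices.

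Three questions remain open. Theorem 12 leaves the range between $k+ck/\log k$ and $2k$ undecided. Theorem 7 does not identify its constants, so the factor by which a best response outperforms backwards induction is unknown. Finally, the hierarchies in Theorem 12(2) may depend on the game. It would be interesting to know whether a fixed rule, such as iterated best response starting from $k$-ply search, also drifts away from backwards induction.
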